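# DIFFUSIONS FOR MINIMAX VALUES: THE MEAN OF AN ANNEALED CYCLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a $C^2$ function on a flat torus, and let one Brownian path drive $dx_t=-\nabla U(x_t)\,dt+\sqrt{2T(t)}\,dw_t$, with $T(t)=c/\log(2+t)$, from all starting points at once. This moves a closed curve or, more generally, a $k$-dimensional cycle. We determine how far the mean of the moving cycle, taken with orientation, descends. The result holds for every $c$ that is not the length of a bar in the degree-$k$ persistence barcode of $U$. The mean either vanishes in the limit or stops at the birth level of a bar longer than $c$, and these levels all occur, with their multiplicities. It reaches the minimax value of a nonzero real homology class, from every cycle in the class, if and only if $c$ exceeds the length of each finite bar born above that value. For large $c$ it approaches an analogue of the Gibbs density. The case $k=0$ is global minimization.

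**Key words.** simulated annealing, minimax, stochastic flow, persistent homology

**AMS subject classifications.** 60J60, 60H10, 55N31, 58E05

## 1. Introduction

One way to look for the lowest crossing of a landscape $U$ is to lay a curve across it and let every point of the curve slide downhill. The curve will usually be caught on the wrong pass, since to reach a lower one it would have to be dragged over a hill. For a single point the corresponding obstacle is a local minimum. Geman and Hwang [9] overcome it with the diffusion

$$dx_t=-\nabla U(x_t)\,dt+\sqrt{2T(t)}\,dw_t,\qquad T(t)=\frac{c}{\log(2+t)},\tag{1.1}$$

reflected in the unit cube. When $c$ is large, $x_t$ concentrates on the global minima.

To define the reflection, they extend $U$ by mirror images to a periodic function and solve (1.1) with no boundary. In [9] this "free" process is only a device. But it lives on a torus, which contains curves and surfaces that cannot be contracted, and a single Brownian path moves the whole torus by a diffeomorphism $\Phi_t$. So we may ask what annealing does to a curve or surface of starting points. Does it find the lowest pass, and how slowly must one cool?

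We answer this for the mean of the moving cycle $\Phi_t\Gamma$, that is, for the averages $E\int_{\Phi_t\Gamma}\omega$ of differential forms $\omega$. As the level $u$ rises, $k$-dimensional holes appear in $\{U\le u\}$ and are later filled. Each hole has an interval of existence, called its *bar*. Annealing forgets the bars shorter than $c$ and retains one number for each bar longer than $c$. This determines the level at which the mean comes to rest, and gives the critical cooling constant for every homological minimax problem on the torus. No nondegeneracy is assumed of $U$. We exclude the values of $c$ that are themselves lengths of bars; only finitely many of these exceed any given positive number.

For points, the critical constant is the depth of the deepest nonglobal well. This is due to Hajek [10] for finite chains and to Holley, Kusuoka and Stroock [11] on compact manifolds. For $R^n$, see Chiang, Hwang and Sheu [5] and Fournier and Tardif [8].

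In higher degrees, the work known to us keeps the temperature fixed in time. Averaging a stochastic flow gives a heat equation on forms (see [7]), here the one for Witten's Laplacian [17]. Tănase-Nicola and Kurchan [15] proposed this equation as a way to find saddles and reaction paths, and noted the analogy with annealing. Catanzaro, Chernyak and Klein [2], [3] studied the means of randomly moving cycles and their "higher Boltzmann distribution". Le Peutrec, Nier and Viterbo [12], [13] proved that bar lengths give the exponential rates of the small eigenvalues of Witten's Laplacian, in particular for smooth functions with finitely many critical values.

Those eigenvalues suggest which bars should freeze, but they do not say where the cycle stops. For $k>0$ the mean is not a probability density, so there is no positivity to bound its mass. Also, the norm in which the equation is dissipative changes by powers of $t$ as the system cools. We combine the weighted $L^2$ method of [9, Lemma 3] with finitely many test forms that do not depend on the temperature. The result is a closed system of differential inequalities, from which the theorem is read off.

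## 2. Statement of result

Let $M=R^n/(2Z)^n$, and fix $c>0$ and $0\le k\le n-1$. Our condition on $U$ is:

(A) $U\in C^2(M)$, normalized so that $\min U=0$.

Up to an additive constant, this includes the periodic extensions used in [9]. Write $\Delta=\max U$, and let $\Phi_t(x)$ be the solution of (1.1) on $M$ that starts at $x$. The map $\Phi_t$ is a $C^1$ diffeomorphism homotopic to the identity.

A *cycle* is a finite real combination of smooth singular $k$-simplices with zero boundary. The cycles form a vector space $\mathcal Z$. The boundaries form a subspace $\mathcal B$, whose cosets are the homology classes. For $\Gamma\in\mathcal Z$ and $t>0$, the *mean* of $\Phi_t\Gamma$ is the square integrable $k$-form $z_t$ such that

$$\int_M z_t\cdot\omega\,dx=E\int_{\Phi_t\Gamma}\omega$$

for all continuous $k$-forms $\omega$. Its existence is part of Lemma 1 below. If $\Gamma$ is a point, $z_t$ is the density of $x_t$.

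The *minimax value* of a class $\alpha\ne0$ is

$$\rho(\alpha)=\inf_{\Gamma\in\alpha}\ \max_\Gamma U .$$

By the *bars* of $U$ we mean the intervals $[a,b)$, $0\le a<b\le\infty$, in the barcode of $u\mapsto H_k(\{U\le u\};R)$, counted with multiplicity. Such a bar is *born* at $a$ and has *length* $b-a$. "Born above $u$" means $a>u$. We use two facts about barcodes (see [4], [6]).

- For a continuous function on $M$ the barcode exists, and only finitely many bars are longer than any given positive number.
- Suppose subcomplexes $K_u$ of a finite cell structure on $M$ increase with $u$ and satisfy $K_u\subset\{U\le u\}\subset K_{u+\kappa}$. Then the two barcodes can be matched so that corresponding endpoints differ by at most $\kappa$, and unmatched bars have length at most $2\kappa$.

Our condition on the schedule is:

(B) $c$ is not the length of a bar.

A bar, finite or infinite, is called *long* if its length exceeds $c$. Let $c_*(\alpha)$ be the length of the longest finite bar born above $\rho(\alpha)$, or $0$ if there is none.

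It remains to define the equilibrium. Say that an $L^2$ form $z$ *has class* $\alpha$ if $\int z\cdot\omega\,dx=\int_\alpha\omega$ for every smooth closed $\omega$. Let $\pi_T^\alpha$ be the unique form of class $\alpha$ that minimizes $\int|z|^2e^{U/T}dx$. For the class of a point this is the Gibbs density. For $k=1$ it is the steady electric current of class $\alpha$ in a medium of conductivity $e^{-U/T}$.

**THEOREM.** *Let $T=T(t)$ be as in (1.1), and let (A) and (B) hold.*

*(a) For every cycle $\Gamma$ the limit*

$$\lambda(\Gamma)=\lim_{t\to\infty}T\log\int|z_t|^2e^{U/T}dx$$

*exists, and is either $-\infty$ or the birth level of a long bar. For each $u>\lambda(\Gamma)$,*

$$\int_{\{U\ge u\}}|z_t|^2dx\to0 .$$

*If $\lambda(\Gamma)>-\infty$, then every neighborhood of $\{\nabla U=0,\ U=\lambda(\Gamma)\}$ contains the support of a continuous form $\omega$ for which $E\int_{\Phi_t\Gamma}\omega$ has a finite nonzero limit.*

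*(b) For $-\infty\le u<\infty$, the set $V_u=\{\Gamma:\lambda(\Gamma)\le u\}$ is a linear subspace of $\mathcal Z$. Its codimension is the number of long bars born above $u$. The codimension of $V_u\cap\mathcal B$ in $\mathcal B$ is the number of finite long bars born above $u$.*

*(c) If $\Gamma\in\alpha\ne0$, then $\lambda(\Gamma)\ge\rho(\alpha)$. Equality holds on a nonempty affine subspace of $\alpha$, whose codimension is the number of finite long bars born above $\rho(\alpha)$. In particular,*

$$\lambda(\Gamma)=\rho(\alpha)\ \text{ for all }\Gamma\in\alpha\quad\Longleftrightarrow\quad c>c_*(\alpha).$$

*(d) Suppose $c$ exceeds the length $h$ of the longest finite bar ($h=0$ if there is none). Then for $\Gamma\in\alpha\neq0$,*

$$\frac{\int|z_t-\pi_T^\alpha|^2e^{U/T}dx}{\int|\pi^\alpha_T|^2e^{U/T}dx}\le t^{-2(1-h/c)+o(1)} .$$

*If $c>h+\rho(\alpha)/2$, then $z_t-\pi^\alpha_{T}\to0$ in $L^2(dx)$.*

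*Remarks.* (1) For $k=0$, the finite bars run from the bottom of a well to its rim. So (c) gives the constant of [10], [11], and the ratio in (d) is the chi-square distance used in [9]. In every degree, (b) shows that the barcode can be recovered from the annealing by varying $c$.

(2) Let $U$ be the mirror extension of a function on the cube, and let $\alpha$ be the class of the first coordinate circle. Then $\rho(\alpha)$ is the infimum of the levels at which the cube can be crossed from $x_1=0$ to $x_1=1$. Indeed, a crossing and its mirror image form a loop in $\alpha$. Conversely, suppose $\{U<u\}$ contains no crossing. Then each of its components in $M$ misses one of the two hyperplanes, so $dx_1$ is exact there and no cycle of $\alpha$ lies in $\{U<u\}$.

(3) The mean cannot in general be replaced by the highest point of $\Phi_t\Gamma$. Let $n=3$, and let $\alpha$ again be the class of the first coordinate circle. Take an embedded loop of class $2\alpha$, and a function $U$ that vanishes on the loop and for which $\{U<1\}$ is a thin tube around it. Then $\rho(\alpha)=0$, yet every closed curve of class $\alpha$ meets $\{U\ge1\}$. For large $c$ the mean descends to a level that no realization can attain.

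(4) Nothing is claimed when (B) fails, and we do not claim that the constant $h+\rho(\alpha)/2$ is optimal. If $\pi_T^\alpha$ has a weak limit as $T\to0$, which is the analogue of a hypothesis in [9], then for $c$ above this constant $z_t$ has the same limit.

## 3. Proof of the theorem

We use the following notation.

(i) $\langle z,v\rangle=\int z\cdot v\,dx$, and $\|z\|_\beta^2=\int|z|^2e^{\beta U}dx$.

(ii) $\delta$ is the adjoint of $d$ for $\langle\cdot,\cdot\rangle$, and $\mathcal H$ is the Hilbert space of $L^2$ $k$-forms with $\delta z=0$.

(iii) $[a_j,b_j)$, $1\le j\le m$, are the long bars.

(iv) $h$ is the greatest length of the other bars, or $0$ if there are none. By (B), $h<c$.

Two lemmas are needed. The first concerns the dynamics, and the second only the landscape.

**LEMMA 1.** *The mean $z_t$ exists, belongs to $\mathcal H$, and has the class of $\Gamma$. Locally in $t>0$, it lies in $L^2(H^2)\cap H^1(L^2)$, and*

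$$\partial_tz=-T\,\delta\big(e^{-U/T}d(e^{U/T}z)\big).\tag{3.1}$$

*For each $s>0$, the forms $z_s$ obtained from all $\Gamma\in\mathcal Z$ are dense in $\mathcal H$.*

**LEMMA 2.** *For every $\eta>0$ there are smooth $k$-forms $\omega_j$ and $\zeta_j$, $1\le j\le m$, with $\delta\zeta_j=0$ and $\langle\zeta_i,\omega_j\rangle=1_{i=j}$, and a constant $C$, such that:*

*(1) $\operatorname{supp}\zeta_j\subset\{U\le a_j+\eta\}$, $\ \operatorname{supp}\omega_j\subset\{U\ge a_j-\eta\}$, and $\ \operatorname{supp}d\omega_j\subset\{U\ge b_j-\eta\}$.*

*(2) Every $z\in\mathcal H$ can be written as*

$$z=\sum_{j=1}^m\langle z,\omega_j\rangle\zeta_j+\delta y,\qquad\text{with}\quad\|y\|_\beta^2\le Ce^{\beta(h+\eta)}\|z\|_\beta^2\quad\text{for all }\beta\ge0 .$$

*(3) The $\omega_j$ with $b_j=\infty$ represent a basis of $H^k(M;R)$. The element of the dual basis that corresponds to $\omega_j$ contains a cycle lying in $\{U\le a_j+\eta\}$.*

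We first deduce the theorem. Choose $\gamma>0$ with

$$h+3\gamma\le c\le b_j-a_j-3\gamma\qquad\text{for all }j .$$

Let $\eta>0$ be smaller than $\gamma/3$ and than the distance between any two distinct values $a_j$. Constants $C$ may depend on $\eta$, but not on $\Gamma$ or on time.

We use $\beta=1/T(t)$ as the time variable, with a prime for $d/d\beta$. Put $\tau=T\,dt/d\beta=ce^{c\beta}/\beta$, and

$$N=\|z\|_\beta^2,\quad D=\tau\int|d(e^{\beta U}z)|^2e^{-\beta U}dx,\quad \ell_j=\langle z,\omega_j\rangle,\quad Q=\sum_j\ell_j^2e^{\beta(a_j+\eta)} .$$

Then, for almost every large $\beta$,

$$N'=\int U|z|^2e^{\beta U}dx-2D\le\Delta N-2D,\tag{3.2}$$

$$\ell_j^2\le CNe^{-\beta(a_j-\eta)},\tag{3.3}$$

$$(\ell_j')^2\le CDe^{-\beta(a_j+\gamma)},\tag{3.4}$$

$$N\le C(Q+e^{-\gamma\beta}D).\tag{3.5}$$

Here (3.2) follows from (3.1), and (3.3) from the Schwarz inequality and the support of $\omega_j$. For (3.4), equation (3.1) gives $\ell_j'=-\tau\langle e^{-\beta U}d(e^{\beta U}z),d\omega_j\rangle$, so that $(\ell_j')^2\le C\tau De^{-\beta(b_j-\eta)}$. For (3.5), pair the decomposition in Lemma 2 with $e^{\beta U}z$:

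$$N=\sum_j\ell_j\langle e^{\beta U}z,\zeta_j\rangle+\langle d(e^{\beta U}z),y\rangle\le C\sqrt{NQ}+C\sqrt{e^{\beta(h+\eta)}ND/\tau}.$$

In both cases the choice of $\gamma$ gives the stated exponent.

Given $K\ge0$, (3.5) shows that $(\Delta+K)N\le C_KQ+D$ once $\beta$ exceeds a threshold independent of $\Gamma$. With (3.2), this yields

$$N'+KN+D\le C_KQ.\tag{3.6}$$

*Part (a).* For now, let $\lambda=\limsup\beta^{-1}\log N$. By (3.2), $\lambda\le\Delta$. For $u>\lambda$,

$$\int_{\{U\ge u\}}|z|^2dx\le e^{-u\beta}N\to0.\tag{3.7}$$

For the same $u$, (3.2) gives $(e^{-u\beta}N)'+2e^{-u\beta}D\le(\Delta-u)e^{-u\beta}N$. The right side is integrable, so $\int^\infty e^{-u\beta}D\,d\beta<\infty$. Moreover, by (3.4),

$$|\ell_j(\beta_2)-\ell_j(\beta_1)|^2\le C\int_{\beta_1}^{\beta_2}e^{-u\beta}D\,d\beta\int_{\beta_1}^{\beta_2}e^{\beta(u-a_j-\gamma)}d\beta.\tag{3.8}$$

In particular, $\ell_j$ has a finite limit whenever $\lambda<a_j+\gamma$.

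If $\lambda=-\infty$, there is nothing more to prove. Otherwise, take $u\in(\lambda,\lambda+\eta)$ different from every $a_j+\gamma$. Set $L_j=\lim\ell_j$ if $u<a_j+\gamma$, and $L_j=0$ if $u>a_j+\gamma$. In either case (3.8) gives

$$(\ell_j-L_j)^2=O(e^{\beta(u-a_j-\gamma)}).$$

Let $a^*=\max\{a_j:L_j\ne0\}$, with $\max\emptyset=-\infty$. Then

$$Q=O\big(e^{\beta(a^*+\eta)}+e^{\beta(\lambda+2\eta-\gamma)}\big).$$

Integrating (3.6), with $K>-\lambda$, we obtain

$$\lambda\le\max\{-K,\ a^*+\eta,\ \lambda+2\eta-\gamma\}.$$

The first and third entries are less than $\lambda$. Hence some $j$ has $L_j\ne0$ and $a_j\ge\lambda-\eta$. For this $j$, (3.3) gives

$$\lambda\ge\liminf\beta^{-1}\log N\ge a_j-\eta\ge\lambda-2\eta .$$

Since $N$ does not depend on $\eta$, we may let $\eta\to0$. This shows that the limit $\lambda$ exists and is one of the $a_j$. Returning to a fixed $\eta$, which is smaller than the gaps between these levels, we have also shown:

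$$\lambda>-\infty\ \Longrightarrow\ \ell_j\to L_j\ne0\ \text{ for some }j\text{ with }a_j=\lambda.\tag{3.9}$$

It remains to localize this $\omega_j$. Let $\Psi_r$ be the flow of $-\nabla U$, and let $\iota$ be the interior product with $\nabla U$. Cartan's formula gives

$$\Psi_1^*\omega_j-\omega_j=-\int_0^1\Psi_r^*(d\iota\omega_j)\,dr-\int_0^1\Psi_r^*(\iota\,d\omega_j)\,dr .$$

The first term on the right integrates to zero over every $C^1$ cycle. The second is supported in $\{U\ge b_j-\eta\}$, because $U$ decreases along $\Psi_r$. By (3.7), therefore, $\langle z,\Psi_1^*\omega_j\rangle\to L_j$.

Now multiply $\Psi_1^*\omega_j$ by a continuous function equal to $1$ on $\{U\le\lambda+\eta\}$ and to $0$ on $\{U\ge\lambda+2\eta\}$. By (3.7) again, the limit is unchanged. The new form is supported in

$$\{x:\ U(x)\le\lambda+2\eta,\ \ U(\Psi_1x)\ge\lambda-\eta\}.$$

As $\eta\downarrow0$, these compact sets decrease to the set of critical points at level $\lambda$. This proves (a).

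*Part (b).* The triangle inequality for $\sqrt N$ shows that each $V_u$ is a subspace. Let $v_1>\dots>v_p$ be the distinct values of the $a_j$, let $m_1,\dots,m_p$ be their multiplicities, and put $v_{p+1}=-\infty$. By (a), $V_{v_1}=\mathcal Z$, and $V_u$ changes only at the $v_i$.

On $V_{v_i}$, the $m_i$ limits $\lim\ell_j$ with $a_j=v_i$ exist and are linear in $\Gamma$. By (3.9), their common kernel lies in $V_{v_{i+1}}$. Thus

$$\dim (V_{v_i}/V_{v_{i+1}})\le m_i.\tag{3.10}$$

All of these are equalities if $V_{-\infty}$ has codimension at least $m$. We prove that bound by a cone argument of the kind used for exponential dichotomies.

Let $\Gamma\in V_{-\infty}$ and let $\beta_1$ be large. Then $X=\int_{\beta_1}^\infty D\,d\beta$ is finite, and $\ell_j\to0$ by (3.3). Since $a_j\ge0$, we may apply (3.8) with $u=0$ on $[\beta,\infty)$. This gives

$$Q(\beta)\le CXe^{-(\gamma-\eta)\beta},\qquad\beta\ge\beta_1 .$$

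Integrating (3.6) with $K=0$, we find $X\le N(\beta_1)+CXe^{-(\gamma-\eta)\beta_1}$. So if $\beta_1$ is large enough, independently of $\Gamma$, then $X\le2N(\beta_1)$ and

$$Q(\beta_1)\le Ce^{-(\gamma-\eta)\beta_1}N(\beta_1).\tag{3.11}$$

At the fixed value $\beta_1$, regard $Q$ and $N$ as continuous quadratic forms on $\mathcal H$. Let $s$ be the time corresponding to $\beta_1$, and let $W$ be the closure of $\{z_s:\Gamma\in V_{-\infty}\}$. Then (3.11) holds on $W$. On the span of $\zeta_1,\dots,\zeta_m$, however, Lemma 2(1) gives $N\le CQ$. For large $\beta_1$, therefore, $W$ meets this $m$-dimensional span only at $0$.

Let $q$ be the codimension of $V_{-\infty}$, which is finite by (3.10). By Lemma 1, the sum of $W$ and some space of dimension at most $q$ is dense in $\mathcal H$. This sum is closed, so it equals $\mathcal H$. Hence $q\ge m$, and the first assertion of (b) follows.

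For an infinite bar, $\ell_j$ is the constant $\int_\Gamma\omega_j$. By Lemma 2(3), $\mathcal B$ is the common kernel of these independent functionals. Consequently $V_{-\infty}\subset\mathcal B$, and its codimension in $\mathcal B$ is the number of finite long bars. Within $\mathcal B$, the proof of (3.10) involves only the finite bars born at $v_i$. The resulting bounds add up to this codimension, so they too are equalities.

*Part (c).* Let $a$ be the largest $a_j$ with $b_j=\infty$ and $\int_\alpha\omega_j\ne0$. Every cycle in $\alpha$ meets the support of the corresponding $\omega_j$, so $\rho(\alpha)\ge a-\eta$. By Lemma 2(3), $\rho(\alpha)\le a+\eta$. Since $\eta$ can be arbitrarily small, $\rho=\rho(\alpha)$ is one of the birth levels, and then $\rho=a$. Now (3.3) gives $\lambda(\Gamma)\ge\rho-\eta$ for $\Gamma\in\alpha$, and hence $\lambda(\Gamma)\ge\rho$.

Let $Y\subset\mathcal Z$ be the common kernel of the functionals $\int_\Gamma\omega_j$ with $b_j=\infty$ and $a_j>\rho$. It contains $\alpha$ and $\mathcal B$, and by (3.3) it contains $V_\rho$. Its codimension is the number of infinite bars born above $\rho$. By (b), $V_\rho+\mathcal B$ has the same codimension, so $V_\rho+\mathcal B=Y$. Thus $\alpha$ meets $V_\rho$, and the intersection is a coset of $V_\rho\cap\mathcal B$. Its codimension in $\alpha$ is given by (b).

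*Part (d).* Write $\pi=\pi^\alpha_{1/\beta}$, $F=\|\pi\|_\beta^2$ and $G=\|z-\pi\|_\beta^2$. By minimality, $\pi$ is orthogonal in the weighted product to all forms of class $0$. Hence $G=N-F$. The minimizer solves a coercive linear problem that depends smoothly on $\beta$, and $\pi'$ has class $0$. Hence $F'=\int U|\pi|^2e^{\beta U}dx\ge0$.

All long bars are now infinite, so every $\omega_j$ is closed and $\langle z-\pi,\omega_j\rangle=0$. Lemma 2(2) gives $z-\pi=\delta y$, and

$$G=\langle e^{\beta U}z,\delta y\rangle\le C\sqrt{e^{\beta(h+\eta)}GD/\tau}.$$

Thus $D\ge\mu G$ for large $\beta$, where $\mu=e^{\beta(c-h-2\eta)}$. Subtracting $F'$ from (3.2),

$$G'\le\Delta G+2\Delta\sqrt{FG}-2\mu G .$$

So the ratio $\xi=G/F$ satisfies

$$\xi'\le\Delta\xi+2\Delta\sqrt\xi-2\mu\xi\le-\mu\xi+2\Delta^2/\mu$$

as soon as $\mu\ge2\Delta$. For large $\beta$ it follows that $(\mu^2\xi)'\le\mu(2\Delta^2-\mu^2\xi/2)$, so $\mu^2\xi$ is bounded. Since $e^{c\beta}=2+t$ and $\eta$ is arbitrary, this is the first assertion. The second follows from $\|z-\pi\|_0^2\le\xi F$ and the bound $F\le N=e^{\beta(\rho(\alpha)+o(1))}$ given by (c). ∎

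*Proof of Lemma 1.* Let $\Phi_{r,s}$ be the flow from time $r$ to time $s>r$, and put $P_{r,s}\omega=E\,\Phi_{r,s}^*\omega$ for forms of any degree. The Jacobian of the flow solves $\dot J=-(\operatorname{Hess}U)J$, so it is bounded on bounded time intervals. The drift is bounded as well. Girsanov's formula and the Schwarz inequality therefore give

$$\sup|P_{r,s}\omega|\le C_{r,s}\|\omega\|_0 ,$$

with $C_{r,s}$ locally bounded on $\{r<s\}$. Thus $P_{r,s}$ extends to a bounded map from $L^2$ into the continuous forms, and $z_t$ is defined by $\langle z_t,\omega\rangle=\int_\Gamma P_{0,t}\omega$. Since $\Phi_t\Gamma$ is a cycle homologous to $\Gamma$, the form $z_t$ has the class of $\Gamma$. In particular, $\delta z_t=0$.

Itô's formula, applied to the flow together with its Jacobian, shows that the generator of $P$ is

$$\mathcal L_t=-T(t)(d\delta+\delta d)-(d\iota+\iota d).$$

By (A), both $\mathcal L_t$ and its adjoint consist of $T(t)$ times the componentwise Laplacian $\nabla^2$ and a first order operator with bounded coefficients. The form $z_t$ solves $\partial_tz=\mathcal L_t^*z$. For $\theta\in L^2$, the form $\theta_r=P_{r,s}\theta$ solves $\partial_r\theta_r+\mathcal L_r\theta_r=0$, and tends to $\theta$ in $L^2$ as $r\uparrow s$. By parabolic regularity, both lie in $L^2(H^2)\cap H^1(L^2)$ away from the times at which their data are given. Because $\delta z=0$, the forward equation reduces to

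$$\partial_tz=-\delta(T\,dz+dU\wedge z),$$

which is (3.1).

For density, we use the backward uniqueness theorem of Lions and Malgrange [14]. It says that if $v\in L^2(H^2)\cap H^1(L^2)$ on a time interval, if $\|\partial_tv-\nabla^2v\|_{L^2}\le C\|v\|_{H^1}$, and if $v$ vanishes at the final time, then $v\equiv0$. After a reversal and change of time, this shows that $P_{0,r}$ is injective on $L^2$, in every degree.

Suppose $\theta\in\mathcal H$ is orthogonal to every $z_s$. Then the continuous form $\theta_0$ integrates to zero over every cycle, so $d\theta_0=0$ in the sense of distributions. For $0<r<s$ we have $\theta_r\in H^1$. Pullback commutes with $d$, so

$$P_{0,r}\,d\theta_r=d\theta_0=0 .$$

Hence $d\theta_r=0$, and letting $r\uparrow s$ gives $d\theta=0$. Being closed and coclosed, $\theta$ has constant coefficients. Finally, $\int_\Gamma\theta=\langle z_s,\theta\rangle=0$ for every $\Gamma$, so $\theta=0$. ∎

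*Proof of Lemma 2.* Divide $M$ into small cubes of side $\varepsilon$. Let $\sigma$ range over the oriented cells, of all dimensions, of the resulting complex. We pass between forms and cellular chains by the following version of Whitney's construction [16], which is proved last.

**PROPOSITION.** *There are smooth forms $\varphi_\sigma$ and $\chi_\sigma$, of degree $\dim\sigma$ and supported in $\sigma+[-\varepsilon,\varepsilon]^n$, with $\int_{\sigma'}\varphi_\sigma=1_{\sigma=\sigma'}$ for cells of equal dimension. The linear maps $Rz=\sum_\sigma\langle z,\varphi_\sigma\rangle\sigma$ and $S\sigma=\chi_\sigma$ satisfy*

$$R\delta=\partial R,\qquad\delta S=S\partial,\qquad RS=1 .$$

*There is also a bounded operator $A$ on $L^2$ forms such that $z=SRz+\delta Az$ whenever $\delta z=0$. The restriction of $Az$ to a cube depends only on the restriction of $z$ to the cubes that meet it.*

Choose $0<\kappa\le\eta/4$ so that $h+2\kappa<c<b_j-a_j-2\kappa$ for all $j$. Choose $\varepsilon$ so that $U$ oscillates by at most $\kappa$ on any cube of side $3\varepsilon$. Call $\max_\sigma U$ the *level* of $\sigma$, and let $K_u$ consist of the cells of level at most $u$. Then $K_u\subset\{U\le u\}\subset K_{u+\kappa}$.

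As $u$ varies, the cycles of $K_u$ and the boundaries of $K_u$ form two flags in the finite-dimensional space of cellular $k$-cycles. Any two flags have a common adapted basis; this gives Barannikov's normal form [1]. So there are a basis $\{e_j\}$ and numbers $a_j'\le b_j'\le\infty$ such that, for every $u$,

- the $e_j$ with $a_j'\le u$ span the cycles of $K_u$;
- the $e_j$ with $b_j'\le u$ span the boundaries of $K_u$.

The nonempty intervals $[a_j',b_j')$ are the bars of $\{K_u\}$. By the matching property in §2, we can number them so that, for $j\le m$, their endpoints are within $\kappa$ of $a_j$ and $b_j$. For $j>m$ we then have $b_j'-a_j'\le h+2\kappa$.

The coefficient of $e_j$ vanishes on every cycle made of cells of level less than $a_j'$. It therefore extends to a linear functional $f_j$ on all cellular $k$-chains that vanishes on each such cell. Also, $f_j(\partial\sigma)=0$ for each $(k+1)$-cell $\sigma$ of level less than $b_j'$. For all $j$, including $j>m$, define

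$$\zeta_j=Se_j,\qquad\omega_j=\sum_{\dim\sigma=k}f_j(\sigma)\varphi_\sigma .$$

Then $\delta\zeta_j=0$ and $\langle z,\omega_j\rangle=f_j(Rz)$, so that $\langle\zeta_i,\omega_j\rangle=1_{i=j}$. The identity $R\delta=\partial R$ gives

$$d\omega_j=\sum_{\dim\sigma=k+1}f_j(\partial\sigma)\varphi_\sigma .$$

On the supports of $\varphi_\sigma$ and $\chi_\sigma$, the function $U$ is within $\kappa$ of the level of $\sigma$. This proves (1). The $e_j$ with $b_j'=\infty$ form a basis of homology, and $\int_{e_i}\omega_j=f_j(e_i)=1_{i=j}$. This proves (3).

For $j>m$, choose a chain $g_j$ in $K_{b_j'}$ with $\partial g_j=e_j$. If $z\in\mathcal H$, then $Rz$ is a cycle, so $Rz=\sum_j\langle z,\omega_j\rangle e_j$. By the proposition, the decomposition in (2) holds with

$$y=Az+\sum_{j>m}\langle z,\omega_j\rangle Sg_j .$$

Summing over cubes and using the locality of $A$, we get $\|Az\|_\beta^2\le Ce^{\beta\kappa}\|z\|_\beta^2$. For each of the finitely many other terms,

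$$\langle z,\omega_j\rangle^2\,\|Sg_j\|_\beta^2\le Ce^{-\beta(a_j'-\kappa)}e^{\beta(b_j'+\kappa)}\|z\|_\beta^2\le Ce^{\beta(h+4\kappa)}\|z\|_\beta^2 .$$

This proves (2). ∎

*Proof of the proposition.* First let $n=1$, with vertices $x_i=i\varepsilon$. Take a smooth partition of unity $\{\varphi_i\}$, with $\varphi_i$ supported in $(x_{i-1},x_{i+1})$ and equal to $1$ on an interval around $x_i$. Let $\chi_i$ be a smooth probability density supported in that interval.

For the edge $\sigma=[x_i,x_{i+1}]$, let $\varphi_\sigma$ equal $d\varphi_{i+1}$ on $\sigma$ and $0$ elsewhere. Let $\chi_\sigma=g\,dx$, where $g$ is the primitive of $\chi_i-\chi_{i+1}$ that vanishes away from $\sigma$ and its neighbors. Since $\delta(g\,dx)=-g'$, the stated properties of $\varphi_\sigma$, $R$ and $S$ follow by inspection.

For a function $f$, the difference $f-SRf$ has integral zero. So it equals $\delta v$ for a $1$-form $v$, unique up to a multiple of $dx$. Since $\partial Rv=R(f-SRf)=0$, the chain $Rv$ is a multiple of the sum of all edges, and that sum is $R(dx)$. Hence there is exactly one $1$-form $Af$ with

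$$\delta Af=f-SRf,\qquad RAf=0 .$$

On an edge $\sigma$, the coefficient of $Af$ is the primitive of $SRf-f$ normalized by $\langle Af,\varphi_\sigma\rangle=0$. It therefore depends only on $f$ on $\sigma$ and its two neighbors, and does so boundedly in $L^2$. Set $A=0$ on $1$-forms. For a smooth $1$-form $v$, uniqueness gives $A\delta v=v-SRv$. Thus $\delta A+A\delta=1-SR$ in both degrees.

For general $n$, forms and cellular chains are graded tensor products of $n$ copies of the one-dimensional complexes. Take products of the forms just constructed, and replace $A$ by

$$\sum_{i=1}^n(SR)^{\otimes(i-1)}\otimes A\otimes1^{\otimes(n-i)},$$

with the usual signs for graded operators. This operator is bounded and has the required locality. The sum for $\delta A+A\delta$ telescopes to $1-(SR)^{\otimes n}$. This proves $z=SRz+\delta Az$ for smooth $z$ with $\delta z=0$, and mollification extends it to all such $z$ in $L^2$. ∎
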